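# The Approximation Curve of the Feasibility Distance for Smooth Difference of Convex Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalized convex relaxations recover a feasible point from a regular initial guess that lies close to the feasible set. We determine how far such guarantees can be extended by any polynomial-time method. Suppose that the Jacobians of the constraints and of their concave parts are 1-Lipschitz, that the constraint Jacobian at the guess has full row rank with singular values at least 1, and that a feasible point lies within a fixed distance $t$. For quadratic constraints, and unless P = NP, the infimum of the distances attainable in polynomial time is $t$ for $t\le 1/2$ and $1-\sqrt{1/2-t^2}$ for $1/2\le t<1/\sqrt2$. For $t>1/\sqrt2$, finding any feasible point is NP-hard. We give the curve for all positive values of the constants, an unconditional query lower bound for one smooth constraint, and the sharp penalty parameter for globally solving a proximal step with a linear objective from a feasible guess. The NP-hardness results follow from one reduction, which turns every rational quadratic gap instance of a certain convex relaxation into hard instances with the same gap.**

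## I. Introduction

We study systems of difference of convex constraints

$$F_k(x)\triangleq u_k(x)-v_k(x)\le 0,\qquad k\in\{1,\dots,m\},\tag{1}$$

where $u_k,v_k:\mathbb R^n\to\mathbb R$ are convex and smooth, and an initial guess $\check x$ is given. Let $d$ be the distance from $\check x$ to the feasible set and $s$ the smallest singular value of the constraint Jacobian at $\check x$. Let $\delta$ and $\varepsilon$ be Lipschitz constants of the Jacobians of $F$ and $v$.

Kheirandishfard, Zohrizadeh, Alimo, Kamangar and Madani [1] give a penalized convex relaxation that returns a feasible point when $d$ is small. Their condition forces $d<s/(\delta+\varepsilon\sqrt{m+1})$; see Section III. For quadratic constraints, the best comparable guarantee known to us is [2, Theorem 2], by which penalized semidefinite programming succeeds if $d<s/(2\delta)$. There, $s$ involves only the quasi-binding constraints. The radius $s/(2\delta)$ also appears in Polyak's convexity principle [3], and related exactness results are proved in [4], [5]. Newton-type methods [6], [7], [8] assume a small residual instead of a small distance, and the subgradient methods of [9] assume a global error bound.

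These are all sufficient conditions for particular algorithms. The papers [2], [5] remark that $d$ is hard to compute in general, but we know of no result that locates where the hardness begins.

This paper locates it. With $\kappa=\min\{\delta,\varepsilon\}$, there are two thresholds,

$$r_1\triangleq\frac{s}{\delta+\kappa},\qquad r_2\triangleq\frac{s}{\sqrt{\delta(\delta+\kappa)}}.\tag{2}$$

Up to $r_1$, one convex program gives a nearest feasible point. Between $r_1$ and $r_2$, finding a nearest feasible point is NP-hard, but some feasible point can be found, and we determine the best distance that can be guaranteed. Beyond $r_2$, finding any feasible point is NP-hard. The hard instances have one quadratic constraint, otherwise linear constraints, and a Jacobian of bounded condition number at $\check x$. For a feasible guess and a linear objective, we also find the exact penalty parameter at which the proximal subproblem becomes tractable.

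Several ingredients are known. The convexity of our relaxation is the weak convexity of composite functions [9], and the unsquared Euclidean residual is used in [7]. The repair step is a Kantorovich-type argument, as in [6], [8]. Hardness of quadratic optimization over cones goes back to [10]. Lemma 2 is a well-conditioned conic form of the inapproximability of quadratic and norm maximization over polytopes [11], [12]. The idea of converting every relaxation gap into hardness is due to Raghavendra [13], for constraint satisfaction under the Unique Games Conjecture. Our contributions are a reduction that preserves $s,\delta,\varepsilon$ exactly, and the matching bounds that result.

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. Vector inequalities and the positive part $(\cdot)_+$ are entrywise, $\mathbf 1$ is the all-ones vector, and $A^\dagger$ is the pseudoinverse. We write $J$ and $V$ for the Jacobians of $F$ and $v$, and $\mathcal F$ for the solution set of (1). The violation at $x$ is $P(x)\triangleq\|F(x)_+\|$. A minimum over the empty set is $+\infty$.

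## II. Problem Formulation and Theoretical Results

Given an objective $f$ and a penalty parameter $\eta$, consider the proximal problem

$$\mathrm{OPT}\triangleq\min_{x\in\mathcal F}\ \phi(x),\qquad \phi(x)\triangleq f(x)+\eta\|x-\check x\|^2.\tag{3}$$

The constants $s,\delta,\varepsilon,\eta>0$ and $\beta\ge0$ are fixed rationals. Every instance is promised to satisfy the following assumptions, whose constants are those used in [1].

**Assumption 1.** *The maps $J$ and $V$ are Lipschitz on $\mathbb R^n$ with constants $\delta$ and $\varepsilon$, and $\|J(\check x)^\top w\|\ge s\|w\|$ for all $w\in\mathbb R^m$.*

**Assumption 2.** *The gradient of $f$ is $\beta$-Lipschitz, and $2\eta>\beta$.*

**Definition 1.** *An instance is quadratic if $\check x$ is rational and $f,u_k,v_k$ are polynomials of degree at most two with rational coefficients.*

**Definition 2.** *The feasibility distance is $d\triangleq\min\{\|x-\check x\|:x\in\mathcal F\}$. When discussing $d$, we take $f=0$, $\beta=0$ and $\eta=1$, so that $\mathrm{OPT}=d^2$.*

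We compare (3) with the relaxation

$$\mathrm{REL}\triangleq\min_{x\in\mathbb R^n}\ \Phi(x),\qquad \Phi(x)\triangleq\phi(x)+\frac{2\eta-\beta}{\kappa}P(x).\tag{4}$$

This problem is convex by Lemma 1, and $\mathrm{REL}\le\mathrm{OPT}$. The first theorem shows that any gap between the two values on a quadratic instance is an obstacle for all algorithms.

**Theorem 1.** *Fix a quadratic instance with $m$ constraints and values $\mathrm{REL}_0$ and $\mathrm{OPT}_0$, and fix $a>\mathrm{REL}_0$. There is a polynomial-time map from 3-SAT formulas to quadratic instances such that*

- *$\mathrm{OPT}\le a$ if the formula is satisfiable;*
- *$\mathrm{OPT}=\mathrm{OPT}_0$ if it is not.*

*The new instances satisfy Assumptions 1 and 2 with the same constants, and they have the same values of $P(\check x)$ and $\|\nabla f(\check x)\|$ as the fixed instance. At most $m$ of their constraints are nonlinear, and $\|J(\check x)\|$ is bounded independently of the formula.*

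Computing the worst gap gives an explicit approximation curve. Define

$$R(t)\triangleq\begin{cases}t, & 0\le t\le r_1,\\[2pt] \dfrac s\delta-\sqrt{\dfrac\kappa\delta\,(r_2^2-t^2)}, & r_1\le t\le r_2,\\[6pt] +\infty, & t>r_2.\end{cases}\tag{5}$$

The function $R$ is continuous on $[0,r_2]$. Its middle branch is strictly convex and tangent to the diagonal at $r_1$, so $R(t)>t$ for $t>r_1$.

---

**Algorithm 1** Relax and Repair

**Input:** an instance with $d\le t$, and a tolerance $\tau>0$

1. Solve (4) approximately to obtain $p$ with $\|p-\check x\|^2+\frac2\kappa P(p)\le t^2+\frac{2\tau}\kappa$
2. $b\leftarrow F(p)_++\frac\tau m\mathbf 1$ and $x\leftarrow p$
3. **repeat** $x\leftarrow x-J(p)^\dagger[F(x)-F(p)+b]$ **until** $F(x)\le0$

**Output:** $x$

---

**Theorem 2.** *If $d\le r_1$, then every minimizer of (4) is a nearest feasible point. Moreover, the following hold for fixed rationals $r\ge t>0$.*

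*(a) Let $t<r_2$ and $r>R(t)$. There is a constant $\tau>0$ such that, on every instance with $d\le t$, Algorithm 1 stops after $O(\log(m+1))$ repair steps at a point $x\in\mathcal F$ with $\|x-\check x\|\le r$. On quadratic instances it runs in polynomial time.*

*(b) Let $r<R(t)$. It is NP-hard to distinguish $d\le t$ from $d>r$. If $t>r_2$, it is NP-hard to distinguish $d\le t$ from $\mathcal F=\emptyset$. Both claims hold for quadratic instances with one nonlinear constraint and bounded $\|J(\check x)\|$.*

The implied constants and the degree of the polynomial may depend on $s,\delta,\varepsilon,t,r$. We make no claim for the boundary cases not covered by the theorem.

Now suppose that the guess is feasible, as in [1, Theorem 1]. The question is then how small $\eta$ can be while (3) remains globally solvable. Put

$$\lambda\triangleq1+\frac\delta\kappa,\qquad\chi\triangleq\frac{\lambda+\sqrt{\lambda^2+4}}2.\tag{6}$$

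**Theorem 3.** *Fix $G>0$ and consider instances with $\check x\in\mathcal F$, $f$ linear, $\beta=0$ and $\|\nabla f\|\le G$. Let $\eta^*\triangleq\kappa\sqrt\chi\,G/(2s)$.*

*(a) If $\eta\ge\eta^*$, every minimizer of (4) is feasible and globally optimal for (3).*

*(b) If $\eta<\eta^*$, it is NP-hard to approximate $\mathrm{OPT}$ within some positive additive constant, even on quadratic instances with one nonlinear constraint.*

For general smooth constraints, the lower bound (5) needs no complexity assumption.

**Theorem 4.** *Fix $0<t\le r<R(t)$. There is $c>0$ with the following property. For every $n\ge2$ and every randomized algorithm that evaluates $u$, $v$ and their gradients at no more than $Q$ points, there is an instance with $m=1$ and $d\le t$ on which the algorithm returns a feasible point within distance $r$ of $\check x$ with probability at most $(Q+1)e^{-c(n-1)}$. If $t>r_2$, the bound holds for returning any feasible point.*

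All proofs are deferred to Section IV.

## III. Applications

### A. The Guarantee for an Infeasible Guess

For an objective $u_0-v_0$ and positive weights $\mu_0,\dots,\mu_m$, the relaxation of [1] minimizes $u_0(x)-a_0+\eta g(x,a)^2$, where

$$g(x,a)^2=\|x-\check x\|^2+\sum_{k=0}^m\mu_k\big[a_k-v_k(\check x)-\nabla v_k(\check x)^\top(x-\check x)\big].$$

The constraints are $a_k\ge v_k(x)$ for $k\ge0$ and $a_k\ge u_k(x)$ for $k\ge1$. A solution is *exact* if $a_k=v_k(x)$ for all $k$.

Take $u_0=v_0=0$. The distance used in [1] is $g^{\min}=\min_{x\in\mathcal F}g(x,v(x))$, which satisfies

$$d\le g^{\min}\le d\sqrt{1+\varepsilon\|\mu\|/2}.$$

The proof of [1, Theorem 2] needs the denominator of its condition (13) to be positive, that is,

$$\mu_{\min}s>(3+\varepsilon\|\mu\|+\delta\mu_{\min})\,g^{\min}.$$

Since $\|\mu\|\ge\sqrt{m+1}\,\mu_{\min}$, this implies $d<s/(\delta+\varepsilon\sqrt{m+1})$.

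The factor $\sqrt m$ is unavoidable for one round of that relaxation with prescribed weights. Let $n=m\ge2$ and $\check x=0$, and let $\mu_j$ be the smallest of $\mu_1,\dots,\mu_m$. Put $t=2\sqrt m/(m-1)$ and $c=t+t^2/(2\sqrt m)=\sqrt m\,t^2/2$, and define

$$v_k(x)=\frac{\|x\|^2}{2\sqrt m}\ \ (k\ge1),\qquad u_j(x)=c-x_j,\qquad u_k(x)=-x_k\ \ (k\ge1,\ k\ne j).$$

Then $s=\delta=\varepsilon=1$. Constraint $j$ forces $\|x\|\ge t$, and $te_j$ is feasible, so $d=t$. Every exact point costs at least $\eta(t^2+\mu_jc)$, whereas $x=0$, $a=ce_j$ costs $\eta\mu_jc$. Thus no optimal solution is exact, whatever $\eta$ is.

Theorem 2 says how much a different method can gain. The radius can be raised to any value below $r_2$, with no dependence on $m$, and to no value above $r_2$ unless P = NP. For $s=\delta=\varepsilon=1$, the curve is as follows.

| Promised distance $t$ | $0.5$ | $0.6$ | $0.65$ | $0.7$ | $>1/\sqrt2$ |
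|---|---|---|---|---|---|
| Threshold $R(t)$ | $0.5$ | $0.626$ | $0.722$ | $0.9$ | $\infty$ |

In particular, the radius $s/(2\delta)$ of [2] is the limit of tractability for nearest points when $\varepsilon\ge\delta$, but feasibility remains tractable on a radius that is larger by any factor below $\sqrt2$.

### B. The Penalty Parameter for a Feasible Guess

If $\varepsilon\ge\delta$, Theorem 3 gives

$$\eta^*=\tfrac12\sqrt{1+\sqrt2}\;\frac{\delta G}s\approx0.777\,\frac{\delta G}s.$$

For comparison, take a linear objective with $\|\nabla f\|=G$, quadratic constraints that are all binding at $\check x$, and the smallest valid $\delta$. The sufficient condition of [5, Theorem 1] then requires at least $\eta>3\delta G/s$.

## IV. Proofs

We begin with the convexity of (4) and the combinatorial part of the reduction.

**Lemma 1.** *If $w\ge0$ and $\|w\|\le1$, then $w^\top F+\frac\kappa2\|\cdot\|^2$ is convex with $(\delta+\kappa)$-Lipschitz gradient. The function $\Phi$ is convex and attains its minimum.*

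*Proof.* The gradient of $w^\top F$ is $\delta$-Lipschitz. This gives the Lipschitz bound and the convexity of $w^\top F+\frac\delta2\|\cdot\|^2$. Both $w^\top u$ and $\frac\varepsilon2\|\cdot\|^2-w^\top v$ are convex, so $w^\top F+\frac\varepsilon2\|\cdot\|^2$ is convex too.

Since $P$ is the maximum of $w^\top F$ over these $w$, both brackets in

$$\Phi(x)=\Big[f(x)+\frac\beta2\|x-\check x\|^2\Big]+\frac{2\eta-\beta}\kappa\Big[P(x)+\frac\kappa2\|x-\check x\|^2\Big]$$

are convex. Finally, $\Phi\ge\phi$, and $\phi$ is strongly convex. □

We will also use the fact that $P$ is differentiable at every infeasible point $p$, with

$$\nabla P(p)=J(p)^\top w,\qquad w=F(p)_+/P(p).\tag{7}$$

**Lemma 2.** *Fix $\gamma\in(0,1)$. From a 3-SAT formula one can compute in polynomial time a rational matrix $B$, acting on vectors $z=(z',z'')$, with the following properties.*

*(i) $BB^\top\succeq I$, and $\|B\|$ is bounded in terms of $\gamma$ alone.*

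*(ii) If the formula is satisfiable, some $z\ne0$ has $Bz\le0$ and $\|z''\|^2\le\gamma\|z'\|^2$.*

*(iii) Otherwise, $Bz\le0$ implies $\|z'\|\le\|z''\|$.*

*Proof.* Choose a rational $\vartheta>0$ with $37\vartheta^2\le\gamma$. We use the hardness of Label Cover [14], [15], in the bounded-degree form obtained from [16]. There are integers $K,D$, depending only on $\vartheta$, and a polynomial-time reduction that produces a bipartite graph with a map $\pi_{ij}:\{1,\dots,K\}\to\{1,\dots,K\}$ on each edge $ij$. All degrees lie between $1$ and $D$, and the $N$ left vertices have equal degrees. A labeling satisfies $ij$ if $\pi_{ij}$ sends the label of the left vertex $i$ to the label of $j$. For a satisfiable formula, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\vartheta^2$ of them.

Write $A(\xi,\zeta,\omega)\le0$ for the linear system

$$-\xi_{ia}\le0,\qquad-\zeta_{jb}\le0,\qquad\sum_a\xi_{ia}-\omega\le0,\qquad\sum_b\zeta_{jb}-\omega\le0,\qquad\xi_{ia}-\zeta_{j,\pi_{ij}(a)}\le0.$$

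Here $i$ ranges over left vertices, $j$ over right vertices and $a,b$ over labels, and the last inequality is imposed on edges. Fix an integer $M\ge\sqrt{DK}(2K+1)/\vartheta$. We claim that, for an unsatisfiable formula, every real $(\xi,\zeta,\omega)$ satisfies

$$\|\xi\|^2\le9\vartheta^2N\omega^2+M^2\|A(\xi,\zeta,\omega)_+\|^2.\tag{8}$$

Attach to each left vertex $i$ the rows that contain some $\xi_{ia}$, together with the sign and sum rows of its neighbors. Let $\nu_i\ge0$ be the largest violation among these rows. Each row is attached to at most $D$ vertices, so

$$\sum_i\nu_i^2\le D\|A(\xi,\zeta,\omega)_+\|^2.$$

Put $\nu=\vartheta|\omega|/(K+1)$, and call $i$ *good* if $\nu_i\le\nu$. If $i$ is not good, then

$$-\nu_i\le\xi_{ia}\le|\omega|+K\nu_i\le(2K+1)\nu_i/\vartheta.$$

These vertices therefore contribute at most the last term of (8) to $\|\xi\|^2$.

Set $\bar\xi_{ia}=(\xi_{ia}-\nu)_+$ for good $i$, and $\bar\zeta_{jb}=(\zeta_{jb})_+$ for each $j$ with a good neighbor. Set all other entries to zero. Then $\bar\xi_{ia}\le\bar\zeta_{j,\pi_{ij}(a)}$ on every edge. The entries at each vertex sum to at most $|\omega|+(K+1)\nu\le2|\omega|$.

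If $\omega=0$, this gives $\bar\xi=0$. Otherwise, label the vertices independently, so that $i$ receives $a$ with probability at least $\bar\xi_{ia}/(2|\omega|)$ and $j$ receives $b$ with probability at least $\bar\zeta_{jb}/(2|\omega|)$. Averaging over the edges gives

$$\vartheta^2\ge\operatorname*{avg}_{ij}\sum_a\frac{\bar\xi_{ia}\bar\zeta_{j,\pi_{ij}(a)}}{4\omega^2}\ge\frac{\|\bar\xi\|^2}{4\omega^2N}.$$

For good $i$ we have $|\xi_{ia}-\bar\xi_{ia}|\le\nu$. The good part of $\xi$ thus has norm at most $2\vartheta|\omega|\sqrt N+\nu\sqrt{KN}\le3\vartheta|\omega|\sqrt N$. This proves (8).

Introduce a vector $e$ with one entry for each row of $A$, let $h=\lceil\sqrt N\rceil$, and define

$$z'=\xi,\qquad z''=(\vartheta\zeta/D,\ 3\vartheta h\omega,\ e),\qquad Bz=M\,A(\xi,\zeta,\omega)-e.$$

The matrix $B$ contains the block $-I$, so $BB^\top\succeq I$. The column of the coordinate $3\vartheta h\omega$ has at most $(D+1)N$ nonzero entries, each of size $M/(3\vartheta h)$, so its norm is bounded. The rest of $B$ has boundedly many nonzero entries in each row and column, all of bounded size. This proves (i).

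For (ii), take the indicator vectors of a labeling that satisfies all edges, with $\omega=1$ and $e=0$. There are at most $DN$ right vertices and $h^2\le4N$. Hence $\|z'\|^2=N$ and $\|z''\|^2\le37\vartheta^2N$.

For (iii), $Bz\le0$ implies $M\|A(\xi,\zeta,\omega)_+\|\le\|e\|$, and (8) then gives $\|z'\|\le\|z''\|$. □

*Proof of Theorem 1.* By continuity, there are a rational point $p$ and rationals $c>P(p)$ and $\gamma\in(0,1)$ such that

$$\phi(p)+\frac{2\eta-\beta}\kappa\cdot\frac{1+\gamma}{1-\gamma}\,c\le a.\tag{9}$$

Let $w=F(p)_+/c$. This vector is rational and satisfies $w\ge0$, $\|w\|\le1$ and $F(p)\le cw$. With $B$ from Lemma 2, define an instance in the variables $(x,z)$, with initial guess $(\check x,0)$, by

$$\tilde f=f(x)-\frac\beta2\|z\|^2,\qquad\tilde u=\begin{bmatrix}u(x)+\frac\kappa2\|z''\|^2w\\ sBz\end{bmatrix},\qquad\tilde v=\begin{bmatrix}v(x)+\frac\kappa2\|z'\|^2w\\0\end{bmatrix}.$$

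All components of $\tilde u$ and $\tilde v$ are convex, and $\nabla\tilde f$ is $\beta$-Lipschitz. Between two points that differ by $(\Delta x,\Delta z)$, the Jacobians of $\tilde u-\tilde v$ and $\tilde v$ change in norm by at most

$$\sqrt{\delta^2\|\Delta x\|^2+\kappa^2\|\Delta z\|^2}\qquad\text{and}\qquad\sqrt{\varepsilon^2\|\Delta x\|^2+\kappa^2\|\Delta z\|^2},$$

respectively. Since $\kappa=\min\{\delta,\varepsilon\}$, both Lipschitz constants are preserved.

At $(\check x,0)$, the constraint Jacobian is block diagonal with blocks $J(\check x)$ and $sB$. By Lemma 2(i), it satisfies Assumption 1 and has bounded norm. The violation and the norm of the objective gradient at this point are unchanged. The new proximal objective is $\phi(x)+(\eta-\beta/2)\|z\|^2$.

Suppose that the formula is satisfiable. Scale the vector in Lemma 2(ii) so that $\frac\kappa2(\|z'\|^2-\|z''\|^2)=c$. Then $(p,z)$ is feasible, because $F(p)-cw\le0$. Moreover,

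$$\|z\|^2\le\frac{1+\gamma}{1-\gamma}\cdot\frac{2c}\kappa,$$

so its objective value is at most $a$ by (9).

Suppose that the formula is unsatisfiable. By Lemma 2(iii), every feasible $(x,z)$ has $\|z''\|\ge\|z'\|$, and hence $x\in\mathcal F$. Conversely, $(x,0)$ is feasible for every $x\in\mathcal F$. Since $\eta>\beta/2$, the optimal value is $\mathrm{OPT}_0$. □

*Proof of Theorem 2.* Here $\Phi(x)=\|x-\check x\|^2+\frac2\kappa P(x)$. If a minimizer $p$ is infeasible, then (7) gives

$$\kappa\|p-\check x\|=\|J(p)^\top w\|\ge s-\delta\|p-\check x\|.$$

Hence $d^2\ge\Phi(p)>r_1^2$. This proves the first assertion.

(a) Choose a rational $\bar t\in(t,r_2)$ with $R(\bar t)\le r$, and put $\tau=\kappa(\bar t^2-t^2)/4$. Step 1 can be carried out because $\mathrm{REL}\le t^2$. With $\theta=\|p-\check x\|$, it ensures that

$$\|b\|\le P(p)+\tau\le c\triangleq\frac\kappa2(\bar t^2-\theta^2).$$

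In particular, $\theta<\bar t<s/\delta$. Thus $J(p)$ has full row rank and $\|J(p)^\dagger\|\le1/\sigma$, where $\sigma=s-\delta\theta>0$. Completing the square gives

$$\Delta\triangleq\sigma^2-2\delta c=\delta(\delta+\kappa)(\theta-r_1)^2+\delta\kappa(r_2^2-\bar t^2).$$

Over $\theta\in[0,\bar t]$, the right side is smallest at $\theta=\min\{\bar t,r_1\}$, where it equals $(s-\delta R(\bar t))^2>0$. Consequently, $\varrho\triangleq(\sigma-\sqrt\Delta)/\delta$ satisfies

$$c+\frac\delta2\varrho^2=\sigma\varrho,\qquad\theta+\varrho\le R(\bar t)\le r,\qquad\frac{\delta\varrho}\sigma\le q\triangleq\frac{\delta R(\bar t)}s<1.\tag{10}$$

Let $E(y)=F(p+y)-F(p)-J(p)y$. The repair iterates are $p+y^j$, where $y^0=0$ and each $y^j$ lies in the row space of $J(p)$. Therefore

$$y^{j+1}=-J(p)^\dagger[b+E(y^j)].\tag{11}$$

On the ball $\|y\|\le\varrho$, the map $E$ is $\delta\varrho$-Lipschitz and satisfies $\|E(y)\|\le\delta\varrho^2/2$. By (10), the iteration (11) maps this ball into itself and is a $q$-contraction on it. All iterates thus lie within distance $r$ of $\check x$, and

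$$F(p+y^{j+1})=F(p)-b+E(y^{j+1})-E(y^j)\le\Big(-\frac\tau m+\delta r^2q^j\Big)\mathbf 1.$$

The right side is nonpositive after $O(\log(m+1))$ steps.

For a quadratic instance, Step 1 minimizes an efficiently computable convex function to fixed accuracy over the ball of radius $t+1$ about $\check x$. The ellipsoid method yields a rational $p$ in polynomial time [17, Theorem 4.3.13]. The map (11) is then quadratic, and its coefficients have a common denominator $C$ of polynomial bit length. By induction, $C^{2^j-1}y^j$ is an integer vector. Since $\|y^j\|\le r$ and $2^j$ is polynomial in $m$, Step 3 takes polynomial time in exact arithmetic.

(b) The inequalities $t\le r<R(t)$ imply $t>r_1$. Consider the instance with $n=m=1$, $\check x=0$, $v=0$ and

$$F(y)=u(y)=\frac{(s-\delta y)^2-\Gamma}{2\delta},\tag{12}$$

which satisfies Assumption 1. Put $\Gamma_0=\delta\kappa(r_2^2-t^2)$, and note that

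$$\Gamma_0<\delta\kappa(r_2^2-r_1^2)=(s-\delta r_1)^2.$$

For rational $\Gamma$ slightly larger than $\Gamma_0$, we have $F(r_1)>0$ and

$$\mathrm{REL}\le r_1^2+\frac2\kappa F(r_1)=r_2^2-\frac\Gamma{\delta\kappa}<t^2.\tag{13}$$

If $t>r_2$, we can take $\Gamma<0$, and then (12) has no feasible point. If $t\le r_2$, its feasibility distance is $(s-\sqrt\Gamma)/\delta$. This tends to $R(t)$ as $\Gamma\downarrow\Gamma_0$, so we can make it exceed $r$. In both cases, Theorem 1 with $a=t^2$ completes the proof. □

*Proof of Theorem 3.* We use the identity $\chi^2-1=\lambda\chi$ throughout.

(a) Let $c=\check x-\nabla f/(2\eta)$ and $\rho=\|c-\check x\|$. The hypothesis gives $\chi\kappa^2\rho^2\le s^2$. Up to a positive factor and an additive constant, $\Phi(x)$ equals $P(x)+\frac\kappa2\|x-c\|^2$.

Suppose that a minimizer $p$ is infeasible. With $w$ as in (7), define

$$H(x)=w^\top F(x)+\frac\kappa2\|x-c\|^2.$$

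By Lemma 1, $H$ is convex with $\kappa\lambda$-Lipschitz gradient, and by (7), $\nabla H(p)=0$. Put $g=\nabla H(\check x)$, $\ell=\|g\|$ and $b=\kappa\|p-c\|$. The standard inequalities for smooth convex functions [18, Theorem 2.1.5] give

$$H(\check x)-H(p)\ge\frac{\ell^2}{2\kappa\lambda},\qquad g^\top(\check x-p)\ge\frac{\ell^2}{\kappa\lambda}.$$

Since $w^\top F(\check x)\le0<w^\top F(p)$, the first inequality yields

$$b^2+\ell^2/\lambda<\kappa^2\rho^2.\tag{14}$$

Since $J(\check x)^\top w=g+\kappa(c-\check x)$, the second yields

$$\begin{aligned}s^2&\le\kappa^2\rho^2+\ell^2+2\kappa g^\top(c-p)-2\kappa g^\top(\check x-p)\\&\le\kappa^2\rho^2+2b\ell+(1-2/\lambda)\ell^2\\&\le\kappa^2\rho^2+(\chi-1)(b^2+\ell^2/\lambda).\end{aligned}$$

The last step uses $2b\ell\le(\chi-1)b^2+\ell^2/(\chi-1)$. Combining this with (14) gives $s^2<\chi\kappa^2\rho^2$, a contradiction. So every minimizer is feasible, and it solves (3) because $\Phi=\phi$ on $\mathcal F$.

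(b) For $h>0$, put $b=\lambda h/(\chi-1)$ and define

$$F^0(x)=\frac\delta2(x_1-b)^2-\kappa b(x_1-b)-\frac\kappa2x_2^2,\qquad\check x=\Big(b-h,\ \sqrt{(\lambda-1)h^2+2bh}\Big).$$

Direct calculation gives $F^0(\check x)=0$, $\|\check x\|^2=b^2+\lambda h^2$ and

$$\|\nabla F^0(\check x)\|^2=\kappa^2\big[b^2+2\lambda bh+\lambda(\lambda-1)h^2\big]=\chi\kappa^2\|\check x\|^2.$$

As $\eta<\eta^*$, we can choose $h$ so that $s/(\kappa\sqrt\chi)<\|\check x\|<G/(2\eta)$. After a slight increase of $\check x_2$, we have

$$F^0(\check x)<0,\qquad\|\nabla F^0(\check x)\|>s,\qquad2\eta\|\check x\|<G.$$

These strict inequalities survive when $b$ and $\check x$ are replaced by nearby rationals, and $F^0$ is replaced by $F=F^0+\tau(1+x_2^2/2)$ for a small rational $\tau\in(0,\kappa)$.

Take $v=(\kappa-\tau)x_2^2/2$, $u=F+v$ and $f(x)=2\eta\check x^\top x$. This quadratic instance meets all the hypotheses, and $\phi(x)=\eta\|x\|^2+\eta\|\check x\|^2$. The function $H=F+\frac\kappa2\|\cdot\|^2$ is strictly convex with minimizer $p=(b,0)$, and $F(p)=\tau>0$. Every feasible $x$ therefore satisfies

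$$\phi(x)\ge\frac{2\eta}\kappa H(x)+\eta\|\check x\|^2>\frac{2\eta}\kappa H(p)+\eta\|\check x\|^2=\Phi(p).$$

The minimum in (3) is attained, so $\mathrm{OPT}>\mathrm{REL}$. Apply Theorem 1 with $a$ strictly between these values. The new guess is feasible, the gradient bound is preserved, and the new objective is linear because $\beta=0$. □

*Proof of Theorem 4.* Take $F$ from (12), with $\Gamma$ chosen as in the proof of Theorem 2(b). For a unit vector $e\in\mathbb R^{n-1}$ and $\gamma\in(0,1)$, define

$$\psi(z)=\tfrac12(e^\top z-\gamma\|z\|)_+^2.$$

This function is continuously differentiable. It vanishes, together with its gradient, outside the open convex cone $\mathcal C_e=\{z:e^\top z>\gamma\|z\|\}$. Inside the cone, with $\hat z=z/\|z\|$, its Hessian is

$$(e-\gamma\hat z)(e-\gamma\hat z)^\top-\gamma(e^\top\hat z-\gamma)(I-\hat z\hat z^\top).$$

Since $\|e-\gamma\hat z\|\le1$ there, the eigenvalues lie in $[-\gamma,1]$. Every line meets $\mathcal C_e$ in an interval. Integrating along lines shows that $\nabla\psi$ is 1-Lipschitz, and that $\psi+\frac\gamma2\|\cdot\|^2$ is convex with $(1+\gamma)$-Lipschitz gradient.

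With $\kappa'=\kappa/(1+\gamma)$, the functions

$$u(y,z)=F(y)+\frac{\kappa'\gamma}2\|z\|^2,\qquad v(y,z)=\kappa'\psi(z)+\frac{\kappa'\gamma}2\|z\|^2$$

therefore satisfy Assumption 1 at the origin. The point $(r_1,\ell e)$ is feasible when $\ell>0$ and $\kappa'(1-\gamma)^2\ell^2/2=F(r_1)$. By (13), its norm is at most $t$ for a sufficiently small $\gamma$ that does not depend on $n$.

Draw $e$ uniformly from the sphere. Run the algorithm on the reference instance in which $\psi$ is replaced by zero. Its queries and its output are then independent of $e$. By the spherical cap bound [19, Lemma 2.2], each of these points has its $z$-component in $\mathcal C_e$ with probability at most $e^{-\gamma^2(n-1)/2}$.

If none does, the run on the true instance is identical, and its output $(y,z)$ is feasible only if $F(y)\le0$. This forces $|y|>r$, and it is impossible when $t>r_2$. A union bound and averaging over $e$ prove the theorem with $c=\gamma^2/2$. □

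## V. Conclusion

We determined, apart from boundary cases, how closely the feasibility distance of a quadratic instance can be approached in polynomial time under Assumption 1, unless P = NP. One convex program followed by a short repair gets arbitrarily close to the optimal curve, for general smooth constraints as well. The same reduction gives the sharp penalty parameter for a linear objective and a feasible guess.

Two questions remain open. We have no closed form for the penalty threshold when $\beta>0$. The reduction also relies on inequality constraints, so it does not determine the curve for systems of quadratic equations.
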